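\documentclass[a4paper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{asspt}[theorem]{Assumption}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\dist}{\mathbf{d}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}

\title{Signal Tracking with Randomised Observations:\\
A Short Proof of the Accuracy Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ensemble Kalman filters often have to track a signal of which only a few components are observed at any one time. Abedini, de~Wiljes and Dubinkina state that, if these components are continually redrawn at random and the observation noise has variance of order $\eps$, then the localised ensemble Kalman--Bucy filter has mean-square error $O(\sqrt\eps)$ in every component. We give a short, self-contained proof that uses linear differential inequalities and one corrected Lyapunov function. It needs no coverage assumption, and the constant does not depend on time. With coverage, the same proof allows a time of order $\sqrt\eps$ between redraws, and this order is optimal. The proof avoids the accuracy bound for a fixed set of observed components, on which the original argument rests and to which we give a counterexample.
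\end{abstract}

\section{Introduction}
In weather prediction and related applications, the state of a large nonlinear system must be estimated from measurements of a small part of it. A fixed set of sensors may leave some directions uncontrolled, which suggests moving the sensors at random. Abedini, de~Wiljes and Dubinkina \cite{ADD} study this idea for the localised ensemble Kalman--Bucy filter ($l$-EnKBF). Their main theoretical result \cite[Lemma~3.9]{ADD} bounds the mean-square error of each component by a multiple of $\sqrt\eps$, both on average and with high probability over the choice of observed components.

Long-time accuracy of the nonlinear ensemble Kalman--Bucy filter with complete observations was established in \cite{dWRS}, and de~Wiljes and Tong \cite{dWT} obtained component-wise bounds for its localised version. Localised filters for linear dynamics in discrete time are analysed in \cite{CSW}. For linear signals, random sensing has been studied for the exact Kalman filter \cite{Gupta,WAP} and for ensemble filters with Poisson observation times \cite{TY}. The only argument we know for the randomised nonlinear bound is the one in \cite{ADD}. It imports the Riccati comparison lemma of \cite{dWT}, adapts the error analysis of that paper to a fixed set of observed components, and then splits the expectation according to how well the current set covers the unobserved components.

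We average over time instead. The filter relaxes on the time scale $\sqrt\eps$, as is familiar in small-noise filtering \cite{Picard}. If the redraws are faster than this, each component is directly observed for a fixed fraction of a typical relaxation time. Its damping rate then has a positive mean, and one small correction to the squared error cancels the fluctuation about that mean. This is the perturbed Lyapunov function method of Blankenship and Papanicolaou \cite{BP} and Kushner \cite{Kushner}; see \cite{Khas} for stability under fast Markov switching. From \cite{dWT} we take the elementary estimates of the drift and cross terms, and the idea of spatial weights. We prove everything that we use beyond standard stochastic calculus.

\subsection{Main contributions}
\begin{itemize}
\item In Section~\ref{sec:fixed}, we bound the ensemble variances by linear differential inequalities. No Riccati equation is solved, and no correlation between components is required.
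\item In Section~\ref{sec:random}, we obtain both assertions of \cite[Lemma~3.9]{ADD} (Theorem~\ref{thm:main}). We do not need its coverage assumption, nor its assumption that the localisation dominates the interactions. The constant is independent of time and involves the dimension only through the observed fraction.
\item In Section~\ref{sec:sharp}, which is not needed for the proof, we justify our reading of two points in \cite{ADD}: the observed set is redrawn continually, and diagonal dominance refers to whole rows of the localisation matrix. The statement is false if the set is drawn only once, or if dominance is required only over the observed columns. The first example also disproves the fixed-set bound \cite[Lemma~3.7]{ADD}.
\end{itemize}

\section{Mathematical background}\label{sec:background}
The signal and the available measurements take values in $\mathbb R^{N_x}$ and satisfy
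\[
dX_t=f(X_t)\,dt+\sqrt2\,dW_t,\qquad dY_t=X_t\,dt+R^{1/2}dB_t ,
\]
where $W$ and $B$ are independent standard Wiener processes and $R$ is diagonal. At time $t$ the filter sees only the components in a \emph{mask} $J_t\subset\{1,\dots,N_x\}$ of size $N_J\ge1$. The \emph{schedule} $J=(J_t)_{t\ge0}$ is right-continuous and piecewise constant. Put
\[
\chi_j=\mathbf 1_{\{j\in J_t\}},\qquad \Pi_t=\diag(\chi_1,\dots,\chi_{N_x}),\qquad p=N_J/N_x .
\]
The $l$-EnKBF with $M\ge2$ members is
\begin{equation}\label{eq:filter}
dX^{(m)}_t=f(X^{(m)}_t)\,dt+P_t^\dagger(X^{(m)}_t-\overline X_t)\,dt
-\tfrac12P^L_t\Pi_tR^{-1}\bigl(X^{(m)}_tdt+\overline X_tdt-2\,dY_t\bigr).
\end{equation}
Here $\overline X_t$ is the sample mean, $P_t$ is the sample covariance (with divisor $M-1$), $P_t^\dagger=\diag(1/[P_t]_{ii})$, and $[P^L_t]_{ij}=\phi_{ij}[P_t]_{ij}$. The localisation matrix $\phi$ is symmetric, with entries in $[0,1]$ and ones on the diagonal. The tracking error is $e_t=X_t-\overline X_t$.

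The initial data, the Wiener processes and the schedule are independent. As in \cite{ADD,dWT}, the size of the initial data is treated as a constant: for some $b$ independent of $\eps$,
\[
\E|e_0|^2\le b,\qquad 0<[P_0]_{ii}\le b\quad\text{for all }i .
\]
For an ensemble sampled from an unbounded prior, this means conditioning on the sample.

\section{Bounds for the tracking error}
We begin with Assumptions 3.1, 3.3 and 3.6 of \cite{ADD}.

\begin{asspt}[Accurate observations]\label{a:noise}
For some $0<\eps\le1$ we have $\eps R^{-1}=\Omega=\diag(\omega_i)$, where $0<\omega_{\min}\le\omega_i\le\omega_{\max}$.
\end{asspt}

\begin{asspt}[Short-range interactions]\label{a:lip}
There is a symmetric non-negative matrix $\F_{ij}=\F_{\dist(i,j)}$, with row sums at most $C_\F$, such that $|f_i(x)-f_i(x')|\le\sum_j\F_{ij}|x_j-x_j'|$ for all $i,x,x'$.
\end{asspt}

\begin{asspt}[Diagonal dominance]\label{a:dom}
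There is $q<1$ with $\sum_{j\ne i}\phi_{ij}\le q$ for all $i$.
\end{asspt}

The last condition is the row-wise dominance stated in words in \cite[Assumption~3.6]{ADD}, and it agrees with \cite[Assumption~3.5]{dWT}. The formula displayed in \cite{ADD}, written for a fixed mask, sums over $j\in J$ only. Lemma~\ref{lem:examples} shows that this weaker condition is not enough, even if it holds for every mask.

It is convenient to work in the units of the relaxation time. Set
\[
s=t/\sqrt\eps,\qquad u(s)=\eps^{-1/4}e_t,\qquad Q(s)=\eps^{-1/2}P_t,\qquad \mu=\max_iQ_{ii},
\]
and regard $\chi_j$ as a function of $s$. With $W$ and $B$ now denoting the rescaled standard Wiener processes, \eqref{eq:filter} gives
\begin{align}
du&=(g-Ku)\,ds+\sqrt2\,dW-K\Omega^{-1/2}dB, & K_{ij}&=\phi_{ij}Q_{ij}\omega_j\chi_j,\label{eq:u}\\
Q_{ii}'&=2-G_i+\rho_i, & G_i&=\sum\nolimits_j\phi_{ij}Q_{ij}^2\omega_j\chi_j .\label{eq:Q}
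\end{align}
The terms $g$ and $\rho$ come from $f$ and carry a factor $\sqrt\eps$:
\begin{equation}\label{eq:small}
2|u_ig_i|\le\sqrt\eps\sum_j\F_{ij}(2u_i^2+u_j^2+Q_{jj}),\qquad
|\rho_i|\le2\sqrt\eps\,C_\F\sqrt{Q_{ii}\mu}.
\end{equation}
These formulae are checked in Appendix~\ref{app:scale}. Since $\phi_{ij}^2\le\phi_{ij}$, we also have
\begin{equation}\label{eq:K}
\sum\nolimits_jK_{ij}^2/\omega_j\le G_i .
\end{equation}
The letters $c,C$ denote positive constants that may change from line to line. They depend only on $p,q,\omega_{\min},\omega_{\max},C_\F$ and the number $\kappa$ introduced below. How small $\eps$ must be may also depend on $N_x$ and $b$.

\subsection{Fixed schedules}\label{sec:fixed}
Two estimates make no use of the law of the schedule. The first is crude. It serves to control the initial transient and one event of vanishing probability.

\begin{lemma}[Rough error bound]\label{lem:rough}
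Let Assumptions \ref{a:noise} and \ref{a:lip} hold. For every deterministic schedule the filter exists for all time. For each $T>0$ there is $L_T$, independent of $\eps$ and of the schedule, such that
\[
\E|u(s)|^2\le L_T\,\eps^{-1/2}\exp\bigl(L_T\,\eps^{-1/4}\sqrt s\bigr),\qquad 0\le s\le T/\sqrt\eps .
\]
\end{lemma}

The second says that the variances are of order one after the time
\[
s_1:=\eps^{-1/4},
\]
provided that each component receives information often enough. The first inequality in \eqref{eq:excite} below always holds with $\xi_i=\chi_i$, by the term $j=i$ of $G_i$.

\begin{lemma}[Variance bounds]\label{lem:var}
Let Assumptions \ref{a:noise}--\ref{a:dom} hold, let $0<\kappa\le1$, and let $\eps$ be sufficiently small. Suppose that along a sample path, for some $\tau\le\infty$, there are measurable $\xi_i:[0,\tau)\to[0,1]$ such that, for every $i$,
\begin{equation}\label{eq:excite}
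G_i\ge\omega_{\min}\xi_iQ_{ii}^2\ \text{ a.e.},\qquad
\int_\sigma^s\xi_i\ge\kappa(s-\sigma)-1\quad(0\le\sigma\le s<\tau).
\end{equation}
Then along that path
\begin{equation}\label{eq:var}
c\le Q_{ii}(s)\le C\qquad\text{for all $i$ and } s_1\le s<\tau .
\end{equation}
\end{lemma}

The two lemmas are proved in Appendices \ref{app:rough} and \ref{app:var}.

\subsection{Randomised observations}\label{sec:random}
From now on the mask is drawn at time $0$ and redrawn at each ring of a clock. The draws are uniform among the sets of size $N_J$, and independent of each other and of the clock. The clock rings either at the multiples of $h$, as in the experiments of \cite[Section~3.2]{ADD}, or at the jumps of a Poisson process of rate $1/h$, as in \cite[Section~4.1]{ADD}. All statements hold for both clocks. In rescaled time the mean spacing is
\[
\theta:=h/\sqrt\eps .
\]
The expectation $\E$ includes the schedule, so it is the double expectation $\E_{J\sim\mathcal J}\E$ of \cite{ADD}.

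Lemma~3.9 of \cite{ADD} concerns \emph{continuous switching}, with an independent mask at every instant. This has to be understood as the limit $h\to0$. Indeed, for a jointly measurable process of that kind, Fubini's theorem would show that $\int_0^s(\chi_i-p)$ has variance zero for all $s$. This forces $\chi_i=p$ almost everywhere, which is impossible if $p<1$.

The following lemma is the core of the proof.

\begin{lemma}[Contraction on average]\label{lem:contract}
Let Assumptions \ref{a:noise}--\ref{a:dom} hold, and let $\tau$ be a stopping time for which \eqref{eq:var} holds almost surely. There are constants $c_\star,c,C$ such that, if $\theta\le c_\star$ and $\sqrt\eps\le c_\star$, then for all $k$ and $s\ge s_1$,
\[
\E\bigl[u_k(s)^2\,\mathbf 1_{\{\tau>s\}}\bigr]\le C+C\ee^{-c(s-s_1)}\,\E|u(s_1)|^2 .
\]
\end{lemma}

The next assumption is used only for the additional result at a finite switching rate.

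\begin{asspt}[Coverage]\label{a:cover}
There is $\kappa\in(0,1]$, independent of $\eps$ and $h$, such that for each $t$ and $i$, almost surely, $\sum_{j\in J_t}\phi_{ij}[P_t]_{ij}^2\ge\kappa[P_t]_{ii}^2$.
\end{asspt}

Assumption~3.8 of \cite{ADD} asks for such a bound outside a set of masks of probability $\delta=o(\eps^{3/2})$. If that probability is taken over the current mask with $P_t$ given, then it implies Assumption~\ref{a:cover} as soon as $\delta<\binom{N_x}{N_J}^{-1}$. Case (a) below applies however it is read.

\begin{theorem}[Accuracy under randomised observations]\label{thm:main}
Let Assumptions \ref{a:noise}--\ref{a:dom} hold. There are $D,c_\star>0$ with the following property. For every $t_0>0$ there is $\eps_0>0$ such that, for $\eps\le\eps_0$, every index $i$ and every $0<\eta<1$,
\begin{equation}\label{eq:main}
\E[e_t]_i^2\le D\sqrt\eps
\qquad\text{and}\qquad
\Prob\Bigl(\E\bigl[[e_t]_i^2\bigm|J\bigr]\le\frac D\eta\sqrt\eps\Bigr)\ge1-\eta
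\end{equation}
in each of the following cases.
\begin{enumerate}[label=\textup{(\alph*)}]
\item \emph{Continuous switching:} for all $t>t_0$ and all $h\le h_0(\eps,t)$, where $h_0>0$ can be chosen uniformly for $t$ in bounded intervals. In particular,
\[
\sup_{t>t_0}\ \limsup_{h\to0}\ \E[e_t]_i^2\le D\sqrt\eps .
\]
\item \emph{Finite rate:} for all $t>t_0$ and all $h\le c_\star\sqrt\eps$, if Assumption~\ref{a:cover} also holds.
\end{enumerate}
The constants $D$ and $c_\star$ depend only on $p,q,\omega_{\min},\omega_{\max},C_\F$ and, in case \textup{(b)}, on $\kappa$.
\end{theorem}

Case (a) is \cite[Lemma~3.9]{ADD}, with fewer hypotheses. The dependence on $p$ is no loss compared with \cite{ADD}, whose constants involve a coverage level $\phi_{\min}$. If a mask satisfies $\max_{j\in J_t}\phi_{ij}\ge\phi_{\min}$ for all $i$, then summing over $i$ gives $p\ge\phi_{\min}/2$. Lemma~\ref{lem:contract} and the theorem are proved in Appendices \ref{app:contract} and \ref{app:main}.

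\section{Necessity of fast switching and of a condition on whole rows}\label{sec:sharp}
One elementary model shows why the theorem takes this form. Place $N_x\in\{2,4\}$ sites on a circle, with graph distance $\dist$, and take
\begin{equation}\label{eq:model}
f=0,\qquad\Omega=I,\qquad N_J=1,\qquad M=2,\qquad\phi_{ij}=1-\dist(i,j)/3 .
\end{equation}
Let $X_0=0$, and let $X^{(1)}_0=-X^{(2)}_0$ be the positive multiple of $(1,\dots,1)$ for which $[P_0]_{ij}=\sqrt{3\eps}$. The covariance has rank one; singular covariances are expressly allowed in \cite{ADD}. All conditions on the noise and the drift hold trivially.

\begin{lemma}[Counterexamples]\label{lem:examples}
In the model \eqref{eq:model}, for every schedule and all $i,j,t$,
\begin{equation}\label{eq:covered}
\phi_{ij}\ge\tfrac13,\qquad \tfrac1{27}\le\phi_{ij}[P_t]_{ij}^2/[P_t]_{ii}^2\le9 .
\end{equation}
Hence Assumption~\ref{a:cover} and the coverage Assumptions 3.2 and 3.8 of \cite{ADD} hold, with $q_{\min}=\Theta(1)$ and $\delta=0$ in the notation used there. Moreover:
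\begin{enumerate}
\item Let $N_x=2$, so that Assumption~\ref{a:dom} holds. If $J_t\equiv\{1\}$, then $\E_{t'}[e_t]_2^2\ge2(t-t')$ for $0\le t'<t$, where $\E_{t'}$ is the expectation given the past at time $t'$.
\item Let $N_x=2$. For either clock, $\E[e_{nh}]_2^2\ge h/3$ for all integers $n\ge1$.
\item Let $N_x=4$, so that $\sum_{j\in J_t,\,j\ne i}\phi_{ij}\le2/3$ for every mask. Then $\liminf_{h\to0}\E|e_t|^2\ge2t$.
\end{enumerate}
\end{lemma}

The proof is in Appendix~\ref{app:examples}. Part 1 contradicts each of the four bounds in \cite[Lemma~3.7]{ADD}. The proof given there uses a damping term $-2\eps^{-1}[P_t]_{ii}[e_t]_i^2$ for every $i$, but this term is present only when $i$ is observed. Part 1 also shows that \eqref{eq:main} fails for a mask that is drawn once and then kept. By part 2, the bound \eqref{eq:main} for all $t>t_0$ forces $h\le3D\sqrt\eps$, so the order of $h$ in Theorem~\ref{thm:main}(b) is optimal. Part 3 shows that dominance over the observed columns alone does not give accuracy.

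\section{Outlook}
Under continuous switching, any positive observed fraction gives the error order $\sqrt\eps$ of complete observations. The number $N_J$ affects only the constant and the admissible ranges of $\eps$ and $h$. It may therefore be useful to learn the switching rate together with $N_J$ in the bandit scheme of \cite{ADD}. We do not know whether Theorem~\ref{thm:main}(b) holds without coverage, since the variances may then become large during rare long gaps between observations. It would also be of interest to relax the global Lipschitz condition, which covers the Lorenz models only after truncation.

\section{Appendix}
We write $\D Z$ for the drift of a process $Z$, so that $Z-\int\D Z\,ds$ is a local martingale. If $Z\ge0$ and $\D Z\le\beta$ with $\beta\ge0$, then localisation and Fatou's lemma give
\begin{equation}\label{eq:fatou}
\E Z(s)\le\E Z(\sigma)+\E\int_\sigma^s\beta,\qquad\sigma\le s .
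\end{equation}

\subsection{The rescaled equations}\label{app:scale}
Let $\Delta^{(m)}=X^{(m)}-\overline X$ and $\overline f=M^{-1}\sum_mf(X^{(m)})$. In the original time, \eqref{eq:filter} gives
\begin{align*}
de&=(f(X)-\overline f)\,dt+\sqrt2\,dW-\eps^{-1}P^L\Pi\Omega\,(e\,dt+\sqrt\eps\,\Omega^{-1/2}dB),\\
\tfrac{d}{dt}\Delta^{(m)}&=f(X^{(m)})-\overline f+P^\dagger\Delta^{(m)}-\tfrac1{2\eps}P^L\Pi\Omega\,\Delta^{(m)} .
\end{align*}
Since $\sum_m\Delta^{(m)}=0$, rescaling yields \eqref{eq:u} and \eqref{eq:Q} with
\[
g=\eps^{1/4}(f(X)-\overline f),\qquad
\rho_i=\frac2{M-1}\sum_m\Delta_i^{(m)}\bigl(f_i(X^{(m)})-f_i(\overline X)\bigr).
\]
By Assumption~\ref{a:lip} and the Cauchy--Schwarz inequality,
\[
|g_i|\le\sqrt\eps\sum_j\F_{ij}\bigl(|u_j|+\sqrt{Q_{jj}}\bigr),\qquad
|\rho_i|\le2\sqrt\eps\sum_j\F_{ij}\sqrt{Q_{ii}Q_{jj}},
\]
and \eqref{eq:small} follows.

\subsection{Proof of the rough error bound}\label{app:rough}
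\begin{proof}[Proof of Lemma~\ref{lem:rough}]
Let $s\le T/\sqrt\eps$, and let $L$ denote constants depending only on $T,N_x,b,C_\F,\omega_{\max}$. Put $G=\sum_iG_i$. Summing \eqref{eq:Q} gives $(\tr Q)'+G\le2N_x+2\sqrt\eps\,C_\F N_x\tr Q$. By Gr\"onwall's inequality, as long as the solution exists,
\begin{equation}\label{eq:trace}
\tr Q(s)+\int_0^sG\le L\eps^{-1/2}.
\end{equation}
The coefficients of \eqref{eq:filter} are locally Lipschitz where all $Q_{ii}>0$. By \eqref{eq:trace} the anomalies $\Delta^{(m)}$ stay bounded. Hence the coefficients of \eqref{eq:u} grow at most linearly in $u$, and $Q_{ii}'\ge2-\mathrm{const}\cdot\sqrt{Q_{ii}}$ keeps $Q_{ii}$ away from zero. The solution is therefore global.

By \eqref{eq:K}, $\|K\|^2\le\omega_{\max}G$. It\^o's formula and \eqref{eq:small} give $\D|u|^2\le\alpha|u|^2+\beta$, where
\[
\alpha=3\sqrt\eps\,C_\F+2\sqrt{\omega_{\max}G},\qquad
\beta=2N_x+G+\sqrt\eps\,C_\F\tr Q .
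\]
By \eqref{eq:trace} and the Cauchy--Schwarz inequality, $\int_0^s\alpha\le L+L\eps^{-1/4}\sqrt s$ and $\int_0^s\beta\le L\eps^{-1/2}$. These bounds are deterministic, so the claim follows from \eqref{eq:fatou} applied to $\exp(-\int_0^s\alpha)\,|u(s)|^2$.
\end{proof}

\subsection{Proof of the variance bounds}\label{app:var}
\begin{proof}[Proof of Lemma~\ref{lem:var}]
Let $C_1=2+1/(4\omega_{\min})$. Since $\omega_{\min}x^2\ge x-1/(4\omega_{\min})$, equations \eqref{eq:Q}, \eqref{eq:small} and \eqref{eq:excite} give
\[
Q_{ii}'\le-\xi_iQ_{ii}+C_1+2\sqrt\eps\,C_\F\mu,\qquad
\exp\Bigl(-\int_\sigma^s\xi_i\Bigr)\le3\ee^{-\kappa(s-\sigma)} .
\]
By variation of constants, for $s<\tau$,
\[
\mu(s)\le\nu(s):=3\ee^{-\kappa s}\mu(0)+3\int_0^s\ee^{-\kappa(s-\sigma)}\bigl(C_1+2\sqrt\eps\,C_\F\mu(\sigma)\bigr)\,d\sigma .
\]
If $12\sqrt\eps\,C_\F\le\kappa$, then $\nu'\le-\kappa\nu/2+3C_1$. Hence $\mu(s)\le3b\,\eps^{-1/2}\ee^{-\kappa s/2}+6C_1/\kappa$, and for small $\eps$ we get $\mu\le C$ on $[s_1-1,\tau)$.

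On that interval $G_i\le2\omega_{\max}\mu Q_{ii}$, because $Q_{ij}^2\le Q_{ii}Q_{jj}$ and $\sum_j\phi_{ij}\le2$. Also $|\rho_i|\le1$ for small $\eps$. Thus $Q_{ii}'\ge1-CQ_{ii}$, and integrating over $[s-1,s]$ gives $Q_{ii}(s)\ge(1-\ee^{-C})/C$ for $s_1\le s<\tau$.
\end{proof}

\subsection{Proof of contraction on average}\label{app:contract}
\begin{proof}[Proof of Lemma~\ref{lem:contract}]
Let $A=\phi-I+\gamma\F$ with $\gamma=(1-q)/(2+2C_\F)$. This matrix is symmetric and non-negative, with row sums at most $(1+q)/2$. Hence the $k$th column $v$ of $\sum_{n\ge0}A^n$ satisfies
\begin{equation}\label{eq:v}
v\ge0,\qquad v_k\ge1,\qquad\sum\nolimits_iv_i\le C,\qquad(\phi-I)v+\gamma\F v\le v .
\end{equation}
Define
\[
y_i=\omega_iu_i^2,\qquad a_i=\omega_iQ_{ii},\qquad U=\sum_iv_iy_i,\qquad
r_i=\chi_i-\sum_{j\ne i}\phi_{ij}\chi_j .
\]
We work on $[s_1,\tau)$. There $c\le a_i\le C$, $G_i\le C$ and $|a_i'|\le C$, by \eqref{eq:var}, \eqref{eq:Q} and \eqref{eq:small}.

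\emph{The drift of $U$.} It\^o's formula applied to \eqref{eq:u} gives
\[
\D y_i=-2\chi_ia_iy_i-2\sum_{j\ne i}\phi_{ij}\chi_j\,\omega_i\omega_jQ_{ij}u_iu_j+\zeta_i,
\]
where $|\zeta_i|\le\omega_i(2|u_ig_i|+2+G_i)$ by \eqref{eq:K}. From \eqref{eq:small} and \eqref{eq:v} we get $\sum_iv_i|\zeta_i|\le C\sqrt\eps\,U+C$. For the cross terms, $Q_{ij}^2\le Q_{ii}Q_{jj}$ and \eqref{eq:v} give, respectively,
\[
2\omega_i\omega_j|Q_{ij}u_iu_j|\le a_iy_i+a_jy_j,\qquad
\sum_iv_i\sum_{j\ne i}\phi_{ij}\chi_ja_jy_j\le\sum_jv_j\chi_ja_jy_j .
\]
Therefore
\begin{equation}\label{eq:DU}
\D U\le-\sum_iv_ir_ia_iy_i+C\sqrt\eps\,U+C,\qquad
\sum_iv_i|\D y_i|\le C(U+1).
\end{equation}
The rate $r_i\in[-1,1]$ need not be positive, but its mean over the masks is
\[
\bar r_i=p\Bigl(1-\sum_{j\ne i}\phi_{ij}\Bigr)\ge p(1-q)>0 .
\]

\emph{The correction.} Let $\ell(s)$ be the expected waiting time until the next redraw. For the Poisson clock $\ell=\theta$, and for the regular clock $\ell(s)=\theta(\lfloor s/\theta\rfloor+1)-s$. Put $z_i=\ell\,(r_i-\bar r_i)$. Then
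\begin{equation}\label{eq:z}
|z_i|\le2\theta,\qquad\D z_i=-(r_i-\bar r_i).
\end{equation}
Indeed, for the Poisson clock, $r_i$ jumps at rate $1/\theta$ to an independent value with mean $\bar r_i$. For the regular clock, $\ell'=-1$ between redraws, and at a redraw $z_i$ jumps from $0$ to a centred value independent of the past.

Now set
\[
V=\sum_iv_i(1-z_ia_i)\,y_i .
\]
For small $\theta$ we have $U/2\le V\le2U$. Since $z_i$ has finite variation and $a_iy_i$ is continuous, the product rule has no covariation term. By \eqref{eq:z} and \eqref{eq:DU},
\begin{align*}
\D V&=\D U+\sum_iv_i(r_i-\bar r_i)a_iy_i-\sum_iv_iz_i\,(a_i'y_i+a_i\D y_i)\\
&\le-\sum_iv_i\bar r_ia_iy_i+C(\sqrt\eps+\theta)\,U+C\ \le\ -cV+C,
\end{align*}
provided that $c_\star$ is small enough. Apply \eqref{eq:fatou} from time $s_1$ to the non-negative process $\mathbf 1_{\{\tau>s_1\}}\ee^{c(s\wedge\tau)}V(s\wedge\tau)$. This gives
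\[
\E\bigl[V(s)\mathbf 1_{\{\tau>s\}}\bigr]\le C+\ee^{-c(s-s_1)}\,\E\bigl[V(s_1)\mathbf 1_{\{\tau>s_1\}}\bigr].
\]
Since $\omega_{\min}u_k^2/2\le V\le C|u|^2$, the lemma follows.
\end{proof}

\subsection{Proof of accuracy under randomised observations}\label{app:main}
\begin{proof}[Proof of Theorem~\ref{thm:main}]
The second bound in \eqref{eq:main} follows from the first by Markov's inequality. To prove the first, choose
\begin{align*}
&\text{in case (a):}&&\xi_i=\chi_i,\quad\kappa=p,\quad
\tau=\inf\Bigl\{s:\max_i\Bigl|\int_0^s(\chi_i-p)\Bigr|\ge\tfrac12\Bigr\};\\
&\text{in case (b):}&&\xi_i=\kappa,\quad\tau=\infty .
\end{align*}
In both cases \eqref{eq:excite} holds almost surely (in (b) by Fubini's theorem), so Lemma~\ref{lem:var} gives \eqref{eq:var}. Let $\theta\le c_\star$. Apply Lemma~\ref{lem:contract}, and bound $\E|u(s_1)|^2$ by Lemma~\ref{lem:rough} with $T=1$, conditionally on the schedule. If $\eps_0$ is small enough, then for all $\eps\le\eps_0$ and $s>t_0/\sqrt\eps$,
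\begin{equation}\label{eq:good}
\E\bigl[u_i(s)^2\mathbf 1_{\{\tau>s\}}\bigr]
\le C+CL_1\eps^{-1/2}\exp\bigl(L_1\eps^{-3/8}+c\,\eps^{-1/4}-c\,t_0\,\eps^{-1/2}\bigr)\le C+1 .
\end{equation}
Since $[e_t]_i^2=\sqrt\eps\,u_i(s)^2$, this proves (b).

For (a), fix $\eps\le\eps_0$ and $T>t_0$, and put $S=T/\sqrt\eps$. The covariance of $\chi_i(\sigma)$ and $\chi_i(\sigma')$ is $p(1-p)$ times the probability that no redraw separates the two times. Its integral over $\sigma'$ is at most $2\theta$. So $\int_0^s(\chi_i-p)$ is centred, with variance at most $2s\theta$. It is also $1$-Lipschitz in $s$, so Chebyshev's inequality on finite grids gives
\begin{equation}\label{eq:lln}
\max_i\,\sup_{s\le S}\Bigl|\int_0^s(\chi_i-p)\Bigr|\longrightarrow0\quad\text{in probability as }h\to0 .
\end{equation}
In particular $\Prob(\tau\le S)\to0$. This event depends on the schedule alone, so Lemma~\ref{lem:rough} gives, for all $s\le S$,
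\[
\E\bigl[u_i(s)^2\mathbf 1_{\{\tau\le s\}}\bigr]\le L_T\,\eps^{-1/2}\exp\bigl(L_T\,\eps^{-1/4}\sqrt S\bigr)\,\Prob(\tau\le S)\le1
\]
once $h\le h_0(\eps,T)$. Adding \eqref{eq:good} proves (a), with $D=C+2$.
\end{proof}

\subsection{Proof of the counterexamples}\label{app:examples}
\begin{proof}[Proof of Lemma~\ref{lem:examples}]
Write $a_i=Q_{ii}$. The matrix $Q$ has rank one and its diagonal never vanishes, so $Q_{ij}=\sqrt{a_ia_j}$ by continuity. While site $j$ is observed, \eqref{eq:Q} reads
\[
a_i'=2-\phi_{ij}a_ia_j,\qquad a_i(0)=\sqrt3 .
\]
In particular $Q$ is a function of the schedule. Let $a_+=\max_ia_i$ and $a_-=\min_ia_i$. Almost everywhere,
\[
(\log a_+)'\le2/a_+-a_j/3,\qquad(\log a_-)'\ge2/a_--a_j .
\]
Consider $\Psi=\max(a_+^3/a_-,\,3a_+^2)$, which starts at $9$. Where $a_+\ge3a_-$, we have $(\log\Psi)'\le6/a_+-2/a_-\le0$. Where $a_+<3a_-$ and $\Psi\ge54$, we have $(\log\Psi)'\le4/a_+-2a_+/9\le0$. Hence $\Psi\le54$ and $a_i\le\sqrt{18}$ at all times. Then $a_i'\ge2-\sqrt{18}\,a_i$, so $a_i\ge2/\sqrt{18}$. Thus $Q_{ij}^2/Q_{ii}^2=a_j/a_i\in[1/9,9]$ for all $i,j$, which proves \eqref{eq:covered}.

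\emph{Parts 1 and 2.} Fix a schedule that does not observe site $2$ during $[t',t)$. As $f=0$, the signal increment $[X_t-X_{t'}]_2$ is independent of $\overline X_t$ and the past at time $t'$, taken together. It is centred with variance $2(t-t')$, so $\E_{t'}[e_t]_2^2\ge2(t-t')$. This proves part 1. For either clock, site $2$ is unobserved throughout $[(n-1)h,nh)$ with probability at least $1/(2\ee)\ge1/6$. This proves part 2.

\emph{Part 3.} Fix $\eps$ and $s=t/\sqrt\eps$. The rows of $\phi$ sum to $8/3$, so
\[
a_i'=-3\sum_j\phi_{ij}\bigl(\chi_j-\tfrac14\bigr)-\sum_j\phi_{ij}\chi_j(a_ia_j-3).
\]
The $a_i$ are bounded, and \eqref{eq:lln} is a property of the schedule alone. Gr\"onwall's inequality therefore shows that $a_i\to\sqrt3$ uniformly on $[0,s]$, in probability, as $h\to0$. The vector $w=(1,-1,1,-1)^T$ satisfies $\phi w=0$, whence
\[
[w^TK]_j=\chi_j\sum_iw_i\phi_{ij}\bigl(\sqrt{a_ia_j}-\sqrt3\bigr).
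\]
So $\Lambda=\sup_{[0,s]}|w^TK|$ is a bounded function of the schedule that tends to zero in probability. By \eqref{eq:u},
\[
w^Tu(s)=\sqrt2\,w^TW(s)-\int_0^sw^TK\,(u\,d\sigma+dB).
\]
Conditioning on the schedule and using Lemma~\ref{lem:rough}, we bound the second moment of the integral by $\mathrm{const}\cdot\E\Lambda^2$, which tends to zero. Hence $\E(w^Te_t)^2\to8t$. Since $(w^Te_t)^2\le4|e_t|^2$, part 3 follows.
\end{proof}

\end{document}
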